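# Deep Random Networks Need Exponential Size for Message Passing to Approach the Shannon Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-layer vector approximate message passing (ML-VAMP) estimates the input of a random neural network from its output, with an error given exactly by a state evolution. This paper asks how small that error can be when the network is designed freely and only the output channel is fixed. The main result is a lower bound that holds for every depth, every weight spectrum and all activation functions. For a Gaussian input observed through finite-alphabet or compressed noisy measurements, a network with $S$ neurons per input coordinate stays at least $c/\log S$ above the Shannon distortion. A gap of $\epsilon$ therefore costs $\exp(\Omega(1/\epsilon))$ neurons per coordinate, however they are arranged in layers. For compressed noisy measurements, an explicit two-layer network matches the bound up to a factor of $\log\log S$.

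## I. Introduction

Fletcher and Rangan [1] introduced ML-VAMP for inference in deep networks with orthogonally invariant weights. They showed that a scalar state evolution (SE) gives its mean-squared error (MSE) in high dimensions; see also [2]. Their theorem is an achievability result for each network in a very large class. Here we study how far it can be pushed by choosing the network well.

Suppose that an $N$-dimensional standard Gaussian input is mapped to $\rho N$ outputs, with $\rho<1$, which are observed in Gaussian noise. A random orthogonal projection attains the MSE $D_{\rm lin}$ below, while no encoder and decoder can beat $D_{\rm Sh}$:
$$D_{\rm lin}=1-\frac{\rho\,\mathsf{snr}}{1+\mathsf{snr}}\;>\;D_{\rm Sh}=(1+\mathsf{snr})^{-\rho}.$$
Let $D^*(S)$ be the best MSE of ML-VAMP over all networks with at most $SN$ neurons. We prove that, for large $S$,
$$\frac{c}{\log S}\;\le\;D^*(S)-D_{\rm Sh}\;\le\;\frac{c'\log\log S}{\log S}.\tag{1}$$
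The lower bound is our main contribution (Theorem 1). Its constant does not depend on the depth, the condition numbers, the noise levels, the regularity of the activations or the number of iterations. The upper bound (Theorem 2) needs only two layers.

The proof follows the Onsager coefficients of ML-VAMP, weighted by the layer widths. These count the degrees of freedom resolved at each layer. Approaching $D_{\rm Sh}$ requires more degrees of freedom at the input than the channel has, and linear stages cannot supply the difference. A neuron can, but it must waste information to do so, and the exchange rate is only logarithmically favorable (Lemma 1).

The closest lower bounds we know concern encoders with one weight layer. Wu and Verdú [3] compare linear and optimal encoders for noisy measurements. Shevchenko et al. [4] show that a one-layer sign encoder with a linear decoder misses the Gaussian rate-distortion function, and [5] studies richer decoders. These works leave open what a deep encoder can gain. In spirit, Theorem 1 resembles the density bounds for parity-check codes near capacity [6].

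Several ingredients come from earlier work. Our potential function is the replica potential of Reeves [7] and Gabrié et al. [8], and its use follows the area arguments of iterative decoding [9]. Lemma 1 is related to the characterization of Gaussian pairs by their conditional laws [10]. The construction borrows decreasing power allocation, and its flattened tail, from sparse superposition codes [11], [12], where gaps of order $\log\log/\log$ also occur. The efficiency of rarely exceeded thresholds is known from low-rate quantization [13].

## II. ML-VAMP and Its State Evolution

### A. Large System Limit Model

We use the model of [1]. The input $\mathbf z_0\in\mathbb R^N$ has i.i.d. components distributed as a nonconstant $X$. For an even $L$,
$$\mathbf z_\ell=\mathbf W_\ell\mathbf z_{\ell-1}+\mathbf b_\ell+\boldsymbol\xi_\ell\quad(\ell\text{ odd}),\qquad \mathbf z_\ell=\phi_\ell(\mathbf z_{\ell-1},\boldsymbol\xi_\ell)\quad(\ell\text{ even}),\qquad 1\le\ell\le L.$$
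Here $\mathbf W_\ell=\mathbf V_\ell\boldsymbol\Sigma_\ell\mathbf V_{\ell-1}$, with independent Haar orthogonal factors. The singular values are bounded. They and the rotated biases $\mathbf V_\ell^{\mathsf T}\mathbf b_\ell$ are deterministic and converge empirically with second moments. The noise is i.i.d. within each stage, and is Gaussian or zero in the linear stages. The activations act componentwise.

Let $n_\ell N$ be the asymptotic dimension of $\mathbf z_\ell$, and let $\tau_\ell<\infty$ be the limiting second moment of its components. We exclude stages whose output is a known constant. The *measurement ratio* and the *size* are
$$\rho=n_L,\qquad S=n_2+n_4+\dots+n_L .$$

The observation $\mathbf y$ is the output of a fixed memoryless channel with input $\mathbf z_L$. (In [1] the channel is part of the last activation.) We consider two kinds, each with a capacity $C$ in nats and a constant $d$:

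- A *finite channel* has finite input and output alphabets and $C>0$. Set $d=0$. Noiseless one-bit outputs are an example.
- The *Gaussian channel* adds $\mathcal N(0,1/\mathsf{snr})$ noise and requires $\tau_L\le1$. Set $C=\frac12\log(1+\mathsf{snr})$ and $d=\rho\,\mathsf{snr}/(1+\mathsf{snr})$.

### B. State Evolution Equations

For each $\ell<L$, ML-VAMP keeps a forward message $\mathbf r^+_\ell$ with variance $v_\ell$ and a reverse message $\mathbf r_\ell^-$ with precision $\gamma_\ell$. In the notation of [1], $v_\ell=1/\gamma_\ell^+$ and $\gamma_\ell=\gamma_\ell^-$. A stage multiplies its transition law by its incoming Gaussian messages. It then computes the means $\hat{\mathbf z}$ and average variances $\mathcal E^\pm$ of this belief, and updates
$$\frac1{v_\ell}\leftarrow\frac1{\mathcal E_\ell^+}-\gamma_\ell,\qquad \frac{\mathbf r_\ell^+}{v_\ell}\leftarrow\frac{\hat{\mathbf z}_\ell}{\mathcal E^+_\ell}-\gamma_\ell\mathbf r_\ell^-,\qquad \ell=0,\dots,L-1,\tag{2}$$
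$$\gamma_{\ell-1}\leftarrow\frac1{\mathcal E_\ell^-}-\frac1{v_{\ell-1}},\qquad \gamma_{\ell-1}\mathbf r^-_{\ell-1}\leftarrow\frac{\hat{\mathbf z}_{\ell-1}}{\mathcal E_\ell^-}-\frac{\mathbf r^+_{\ell-1}}{v_{\ell-1}},\qquad \ell=L,\dots,1.\tag{3}$$
An iteration is a forward pass (2) followed by a reverse pass (3). Initially all $\gamma_\ell=0$.

The SE runs the same updates of $(v_\ell,\gamma_\ell)$ with the error functions
$$\mathcal E_\ell^-(v,\gamma)=\mathbb E\operatorname{var}(P\mid R,Y),\qquad \mathcal E_\ell^+(v,\gamma)=\mathbb E\operatorname{var}(Q\mid R,Y),$$
evaluated at $(v,\gamma)=(v_{\ell-1},\gamma_\ell)$. These refer to the scalar model
$$R\sim\mathcal N(0,\tau_{\ell-1}-v),\quad P=R+\sqrt v\,G,\quad Q=\phi_\ell(P,\Xi_\ell),\quad Y=\sqrt\gamma\,Q+Z,\tag{4}$$
where $G$ and $Z$ are independent standard normal variables.

In a linear stage, $Q=sP+B+\Xi_\ell$, and the singular value $s$ and bias $B$ are also observed. The singular values are padded with zeros to the input dimension for $\mathcal E^-$ and to the output dimension for $\mathcal E^+$. In stage $0$, $Q=X$ and there is no $P$ or $R$. In stage $L$, $Y$ is the channel output.

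Write $\operatorname{mmse}(\gamma)$ and $I(\gamma)$ for the MMSE and mutual information of $X$ observed through $\sqrt\gamma X+Z$. The SE error after $k$ iterations is $D=\operatorname{mmse}(\gamma_0)$.

By [1, Theorem 1], this is the limiting MSE of ML-VAMP under Lipschitz assumptions. We need a version that allows discontinuous activations.

**Proposition 1.** *Suppose that each $\phi_\ell$ has at most linear growth and is continuous almost everywhere, for Lebesgue measure times the noise law. Suppose also that all SE precisions are positive after the first reverse pass. Then, for each fixed $k$, the empirical MSE of the ML-VAMP input estimate converges in probability to $D$.*

*Proof.* See Appendix D.

## III. A Lower Bound for All Depths

### A. Main Result

**Theorem 1.** *Consider any network of Section II-A and any number of SE iterations. Let $D=\operatorname{mmse}(\gamma_0)$ and $\delta=\rho C-I(\gamma_0)$. Then $\delta\ge0$ and*
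$$\gamma_0D-d\;\le\;K\,\delta\log\!\Big(e+\frac S\delta\Big),\tag{5}$$
*where the right side is zero if $\delta=0$. The constant $K$ is absolute for the Gaussian channel. For a finite channel it depends only on the channel.*

*Proof.* See Appendix B.

The rate-distortion function of $X$ satisfies $R_X(D)\le I(\gamma_0)$. Hence (5) also holds with $\delta$ replaced by the gap to Shannon's bound, $\rho C-R_X(D)$. For a Gaussian input the two gaps coincide.

**Corollary 1.** *Let $X\sim\mathcal N(0,1)$. Take a finite channel and any $\rho>0$, or the Gaussian channel and $\rho<1$. There is a $c>0$, depending only on $\rho$ and the channel, such that every network satisfies, at every iteration,*
$$D\;\ge\;e^{-2\rho C}+\frac{c}{\log(e+S)} .$$

*Proof.* Here $\gamma_0D=1-D$ and $D=e^{-2\rho C+2\delta}$. The number $w=1-e^{-2\rho C}-d$ is positive. For the Gaussian channel this follows from strict concavity of $t\mapsto t^\rho$.

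Choose $\delta_0>0$ so that $\delta\le\delta_0$ implies both $1-D-d\ge w/2$ and $K\delta\log(e+1/\delta)\le w/4$. Since $e+S/\delta\le(e+S)(e+1/\delta)$, inequality (5) shows that either $\delta>\delta_0$ or $K\delta\log(e+S)\ge w/4$. ∎

### B. An Inequality for One Neuron

Let $\psi(t)=Kt\log(e+1/t)$, with $\psi(0)=0$. This function is increasing and concave. Theorem 1 rests on the following lemma.

**Lemma 1.** *Let $P\sim\mathcal N(0,1)$, let $Q$ have any joint law with $P$, and let $Y$ be the output of a channel with input $Q$. Put*
$$m=\mathbb E\operatorname{var}(P\mid Y),\qquad \mathcal L=I(Q;Y)-\tfrac12\log(1/m).$$

*(a) If $Y=Q+Z$ with independent $Z\sim\mathcal N(0,1)$, then $\mathcal L\ge0$ and, for an absolute $K$,*
$$1-m\le\mathbb E\operatorname{var}(Q\mid Y)+\psi(\mathcal L).$$

*(b) For a finite channel, $\mathcal L\ge0$ and $1-m\le\psi(\mathcal L)$, with $K$ depending only on the channel.*

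*Proof.* See Appendix A.

The loss $\mathcal L$ is the information carried by the neuron beyond the minimum needed to estimate $P$ with error $m$. A linear neuron has $\mathcal L=0$ and gives equality in (a). The coefficient of the variance in (a) is exactly one, and $\psi$ is almost linear. These two features let us sum the inequality over arbitrarily many layers.

## IV. A Matching Two-Layer Network

**Theorem 2.** *Let $X\sim\mathcal N(0,1)$, and fix $\rho>0$ and the Gaussian channel. For all large $S$ there is a network with two weight layers and size at most $S$ whose SE reaches*
$$D\le(1+\mathsf{snr})^{-\rho}+O\!\Big(\frac{\log\log S}{\log S}\Big)$$
*in $O(\log S)$ iterations. The network satisfies the assumptions of Proposition 1.*

*Proof.* See Appendix C.

The network is $\mathbf y=\mathbf W_3\,\phi(\mathbf W_1\mathbf z_0)+\text{noise}$, and both matrices have flat spectra. The activation is bounded and nondecreasing, and it vanishes below $\sqrt{2\log S}$. ML-VAMP detects the few active neurons in order of decreasing amplitude. Each detection improves the input estimate and removes interference, which exposes the next neurons. Corollary 1 and Theorem 2 together prove (1).

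## V. Conclusions

For compressed noisy measurements of a Gaussian input, ML-VAMP can approach the Shannon limit, but the best gap at size $S$ is $(\log S)^{-1+o(1)}$. No choice of depth, spectra or activations changes this exponent.

The lower bound concerns ML-VAMP. Its proof also applies to any finite SE fixed point whose potential (10) is at most $\rho C$. It therefore extends to the Bayes estimator whenever such a point gives the MMSE, as predicted in [7], [8]. We do not prove that prediction. We also leave open the factor $\log\log S$, a matching construction for finite channels, and a lower bound for the Gaussian channel with $\rho>1$.

## Appendix A: Proof of Lemma 1

Here $\lesssim$ hides absolute constants in case (a), and constants depending on the channel in case (b).

### Consequences of a small loss

Let $g(y)=\mathbb E[P\mid Y=y]$ and $\alpha=1-m$. Define
$$U=\frac{P-g(Y)}{\sqrt m},\qquad W=\frac{g(Y)-\alpha P}{\sqrt m}=\sqrt m\,P-U .$$
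Since $\mathbb E g(Y)^2=\mathbb E[Pg(Y)]=\alpha$, we have $\mathbb EW^2=\alpha$.

Let $\kappa(dq\mid p)$ be the law of $Q$ given $P=p$, and let $p_Y$ be the density of $Y$. Define nonnegative functions of $y$ by
$$e_q(y)^2=p(y\mid q),\qquad f_p(y)^2=\frac{p_Y(y)\,\mathcal N(p;g(y),m)}{\mathcal N(p;0,1)} .$$
With respect to $\mathcal N(p;0,1)\,dp\,\kappa(dq\mid p)\,dy$, the true law $\mu$ of $(P,Q,Y)$ has density $e_q(y)^2$. The density $f_p(y)^2$ defines a second probability law $\nu$. Under $\nu$, the variable $Y$ keeps its marginal and $P\mid Y\sim\mathcal N(g(Y),m)$. Direct computation gives
$$\mathrm{KL}(\mu\|\nu)=I(Q;Y)+\tfrac12\log m=\mathcal L,$$
so $\mathcal L\ge0$.

Fix a small constant $\epsilon_0$. The lemma is trivial for $\mathcal L\ge\epsilon_0$ if $K\ge1/\epsilon_0$. It therefore suffices to take $\mathcal L<\epsilon\le\epsilon_0$, put $\Lambda=\log(1/\epsilon)$, and prove the two inequalities with error $O(\epsilon\Lambda)$. We use three facts.

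(i) Squared Hellinger distance is at most relative entropy. Thus $\mathbb E\|e_Q-f_P\|^2\le\epsilon$, with the norm of $L^2(dy)$.

(ii) Under $\nu$, $U$ is standard normal. The Donsker–Varadhan inequality gives
$$\tfrac14\mathbb E(U^2-8\Lambda)_+\le\epsilon+\log\big(1+\sqrt2\,e^{-2\Lambda}\big)\lesssim\epsilon .$$
The same bound holds for the standard normal variables $P$ and $Z$. Hence any event $B$ with $\Pr(B)\lesssim\epsilon$ satisfies $\mathbb E[W^2;B]\lesssim\epsilon\Lambda$ and $\mathbb E[Z^2;B]\lesssim\epsilon\Lambda$.

(iii) Let $\eta=\operatorname{var}(P\mid Y)/m-1$, so $\mathbb E\eta=0$. Since the Gaussian maximizes entropy for a given variance, $\mathbb E[\eta-\log(1+\eta)]\le2\epsilon$. Thus $\mathbb E\min(\eta^2,|\eta|)\lesssim\epsilon$.

### Comparing three nearby inputs

Put $\theta=\Lambda^{-1/2}$ and $P_\pm=P\pm\theta\sqrt m$. Draw $Q_\pm\sim\kappa(\cdot\mid P_\pm)$ using fresh randomness, and let $\Omega=(P,Q,Q_+,Q_-)$. Regard $W$ as a function of $(P,y)$. The definition of $f_p$ gives
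$$f_{P_\pm}^2=f_P^2\exp(\pm\theta W-\alpha\theta^2/2).\tag{6}$$
Define
$$h^2=\|e_Q-f_P\|^2+\|e_{Q_+}-f_{P_+}\|^2+\|e_{Q_-}-f_{P_-}\|^2 ,$$
and let $\mathcal G=\{|P|\le2\sqrt\Lambda,\ h\le h_0\}$ for a small constant $h_0$.

On $|p|\le2\sqrt\Lambda$, a shift of at most $\theta$ changes the standard normal density by a factor of at most $e^{5/2}$. Fact (i) and Markov's inequality therefore give
$$\mathbb E[h^2;\mathcal G]\lesssim\epsilon,\qquad\Pr(\mathcal G^c)\lesssim\epsilon .$$
By (6), $f_{P_+}f_{P_-}=e^{-\alpha\theta^2/2}f_P^2$. Replacing each $f$ by the corresponding $e$ and using Cauchy–Schwarz, we get on $\mathcal G$
$$\big\|e_{Q_+}e_{Q_-}-e^{-\alpha\theta^2/2}e_Q^2\big\|_{L^1}\le6h.\tag{7}$$

In case (a), let $u=(Q_+-Q_-)/2$ and $\bar Q=(Q_++Q_-)/2$. Then $e_{Q_+}e_{Q_-}=e^{-u^2/2}e_{\bar Q}^2$. Integrating the function in (7) gives $|e^{-u^2/2}-e^{-\alpha\theta^2/2}|\le6h$. Using (7) again gives $\|e_{\bar Q}^2-e_Q^2\|_{L^1}\lesssim h$, so $|\bar Q-Q|\lesssim h$ when $h_0$ is small. Since $\|e_q-e_{q'}\|\le|q-q'|/2$, we conclude that on $\mathcal G$
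$$|u^2-\alpha\theta^2|\lesssim h,\qquad u^2\le2,\qquad\|f_{P_\pm}-e_{Q\pm u}\|\lesssim h.\tag{8}$$

In case (b), there are only finitely many distinct unit vectors $e_q$. By (7), $\langle e_{Q_+},e_{Q_-}\rangle\ge e^{-\theta^2/2}-6h$. This forces $e_{Q_+}=e_{Q_-}$ when $\epsilon_0$ and $h_0$ are small. Then (7) gives $\alpha\theta^2\lesssim h$ and $\|e_{Q_+}^2-e_Q^2\|_{L^1}\le12h$, which forces $e_{Q_+}=e_Q$. So (8) holds with $u=0$. In this case all terms below that contain $Z$ are omitted.

### The estimate is nearly linear in the noise

Fix $\Omega\in\mathcal G$. Where $uZ\ge0$, we have $e_{Q+u}^2/e_Q^2=\exp(uZ-u^2/2)\ge1/e$. By (6),
$$\theta W-uZ=\frac{\alpha\theta^2-u^2}2+2\log\frac{f_{P_+}}{e_{Q+u}}-2\log\frac{f_P}{e_Q} .$$
Apply $\min(\log^2t,1)\lesssim(t-1)^2$ and integrate against $e_Q^2$ over this region. By (8), each of the three terms contributes $O(h^2)$. Where $uZ<0$, use $P_-$ and $Q-u$ in the same way. Thus
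$$\mathbb E\big[\min\{(\theta W-uZ)^2,1\}\mid\Omega\big]\lesssim h^2\quad\text{on }\mathcal G .$$

Set $s=u/\theta$ on $\mathcal G$ and $s=0$ elsewhere. Let $B=\mathcal G^c\cup\{(W-sZ)^2>\Lambda\}$. The last display shows that $\Pr(B\mid\Omega)\lesssim h^2$ on $\mathcal G$, so $\Pr(B)\lesssim\epsilon$. It also shows that $\mathbb E[(W-sZ)^2;B^c]\lesssim\epsilon\Lambda$.

On $B$, fact (ii) bounds the contribution of $W^2$. By (8), $s^2\le1+O(\Lambda h)$. Fact (ii) and conditional Cauchy–Schwarz then give
$$\mathbb E[s^2Z^2;B]\lesssim\mathbb E[Z^2;B]+\Lambda\,\mathbb E\big[h\sqrt{\Pr(B\mid\Omega)};\mathcal G\big]\lesssim\epsilon\Lambda .$$
Therefore
$$\mathbb E(W-sZ)^2\lesssim\epsilon\Lambda.\tag{9}$$
In case (b), $s=0$ and $\mathbb EW^2=\alpha$, so the proof is complete.

### Completing case (a)

Differentiating the posterior mean gives $g'(Y)=\operatorname{cov}(P,Q\mid Y)$. By Cauchy–Schwarz,
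$$|g'(Y)|/\sqrt m\le\sqrt{(1+\eta)\operatorname{var}(Q\mid Y)} .$$
This is integrable because $\operatorname{var}(Q\mid Y)=\operatorname{var}(Z\mid Y)$. It also implies the pointwise bound
$$\operatorname{var}(Q\mid Y)\ge2s\,g'(Y)/\sqrt m-s^2(1+\eta).$$
The variable $s$ is a bounded function of $\Omega$, and $\Omega$ is independent of $Z$. Gaussian integration by parts gives $\mathbb E[s\,g'(Y)]/\sqrt m=\mathbb E[sZW]$. Using $\mathbb EW^2=\alpha$ and $\mathbb E\eta=0$, we obtain
$$\mathbb E\operatorname{var}(Q\mid Y)\ge\alpha-\mathbb E(W-sZ)^2-\mathbb E[(s^2-\alpha)\eta].$$

Let $\tilde h=h$ on $\mathcal G$ and $\tilde h=1$ elsewhere. Then $\tilde h\le1$, $\mathbb E\tilde h^2\lesssim\epsilon$ and $|s^2-\alpha|\lesssim\Lambda\tilde h$. Moreover $\tilde h|\eta|\le\tilde h^2+\min(\eta^2,|\eta|)$. By fact (iii), the last expectation in the display is $O(\epsilon\Lambda)$. Together with (9), this proves (a). ∎

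## Appendix B: Proof of Theorem 1

### Monotonicity

In (4), knowing $R$ is equivalent to observing $P\sim\mathcal N(0,\tau_{\ell-1})$ in Gaussian noise of precision $1/v-1/\tau_{\ell-1}$. Hence both $\mathcal E_\ell^\pm$ increase with $v$ and decrease with $\gamma$.

An estimate with error $\mathcal E$ can be combined linearly with an independent Gaussian observation of precision $t$ to reach error $(1/\mathcal E+t)^{-1}$. Hence $1/\mathcal E_\ell^+-\gamma$ is nondecreasing in $\gamma$, and $1/\mathcal E_\ell^--1/v$ is nondecreasing in $1/v$. So each updated precision in (2)–(3) is a nondecreasing function of the other precisions, and it does not depend on its own old value.

Call a state *admissible* if no update would lower a precision. Equivalently,
$$\max(\mathcal E_\ell^+,\mathcal E_{\ell+1}^-)\le m_\ell:=\frac{v_\ell}{1+v_\ell\gamma_\ell},\qquad0\le\ell<L .$$
The state after the first forward pass is admissible. Raising one precision continuously to its updated value preserves admissibility, by the monotonicity just shown. The SE thus follows a path of admissible states on which every $v_\ell$ is nonincreasing and every $\gamma_\ell$ is nondecreasing.

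### Bounding the total loss

Let $I_\ell=I(Q;Y\mid R)$ in stage $\ell$. In a linear stage, condition also on $(s,B)$ and average over the output coordinates. Define the potential
$$F=\sum_{\ell=0}^Ln_\ell I_\ell-\frac12\sum_{\ell=0}^{L-1}n_\ell\log(1+v_\ell\gamma_\ell).\tag{10}$$

We use the I-MMSE relation [14]. For $A$ of finite variance and standard normal $Z$ independent of $(A,T)$, it states that
$$\frac d{dt}I(A;\sqrt tA+Z\mid T)=\tfrac12\,\mathbb E\operatorname{var}(A\mid\sqrt tA+Z,T).$$
Apply it to $Y$ as an observation of $Q$. Apply it also to $R$ as an observation of $P$, using
$$I_\ell=I(Q;Y\mid P)+I(P;Y)+I(P;R\mid Y)-I(P;R).$$
The result is
$$\frac{\partial F}{\partial\gamma_\ell}=\frac{n_\ell}2(\mathcal E_\ell^+-m_\ell),\qquad\frac{\partial F}{\partial v_\ell}=\frac{n_\ell}{2v_\ell^2}(m_\ell-\mathcal E_{\ell+1}^-).$$
So $F$ is nonincreasing along the admissible path. At its start all $\gamma_\ell=0$, and $F=\rho I_L\le\rho C$.

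Now consider the end of a reverse pass, where $\mathcal E_\ell^-=m_{\ell-1}$ for all $\ell\ge1$. Then
$$F=I(\gamma_0)+\sum_{\ell=1}^Ln_\ell\mathcal L_\ell,\qquad n_\ell\mathcal L_\ell:=n_\ell I_\ell-\frac{n_{\ell-1}}2\log\frac{v_{\ell-1}}{\mathcal E_\ell^-}.$$
Consequently
$$\sum_{\ell=1}^Ln_\ell\mathcal L_\ell\le\delta.\tag{11}$$

### Counting degrees of freedom

For $\ell<L$ put $w_\ell=n_\ell\gamma_\ell m_\ell$, and put $w_L=d$. The identity $\mathcal E_\ell^-=m_{\ell-1}$ and admissibility give
$$w_{\ell-1}=n_{\ell-1}\Big(1-\frac{\mathcal E_\ell^-}{v_{\ell-1}}\Big)\quad(\ell\ge1),\qquad n_\ell\gamma_\ell\mathcal E_\ell^+\le w_\ell\quad(\ell<L).\tag{12}$$

*Linear stages.* Consider a coordinate with singular value $s$ and noise variance $\sigma^2$. With $t=\gamma s^2v$ and $t'=\gamma\sigma^2$,
$$1-\frac{\operatorname{var}(P\mid R,Y)}v=\frac t{1+t+t'}\le\frac{t+t'}{1+t+t'}=\gamma\operatorname{var}(Q\mid R,Y).$$
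Padded coordinates contribute zero on the left. Summing and using (12) gives $w_{\ell-1}\le w_\ell$. The information in this coordinate is $\frac12\log(1+t+t')$, which is at least $\frac12\log(v/\operatorname{var}(P\mid R,Y))$. Jensen's inequality then gives $\mathcal L_\ell\ge0$.

*Nonlinear stages.* Here $n_\ell=n_{\ell-1}$. Condition on $R$, and apply Lemma 1(a) to the pair $(G,\sqrt{\gamma_\ell}\,Q)$. By concavity of the logarithm, the conditional losses have mean at most $\mathcal L_\ell$. In particular $\mathcal L_\ell\ge0$. Since $\psi$ is increasing and concave, averaging and using (12) gives
$$w_{\ell-1}\le w_\ell+n_\ell\psi(\mathcal L_\ell).$$
The same inequality holds for $\ell=L$. For a finite channel, use Lemma 1(b). For the Gaussian channel, use Lemma 1(a) with $\gamma_L=\mathsf{snr}$, and note that $\tau_L\le1$ implies $\rho\,\mathsf{snr}\,\mathcal E_L^+\le d$.

All losses are nonnegative, so (11) gives $\delta\ge0$. Finally, sum over the stages and use concavity once more:
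$$\gamma_0D-d\le w_0-w_L\le\sum_{\ell\text{ even}}n_\ell\psi(\mathcal L_\ell)\le S\,\psi(\delta/S).$$
This is (5). ∎

## Appendix C: Proof of Theorem 2

### Construction

Let $\sigma^2=1/\mathsf{snr}$, and let $\bar\Phi$ be the standard normal tail function. Set
$$\theta=\sqrt{2\log S},\qquad\lambda=\theta^{-2}\log\theta,\qquad\epsilon=\bar\Phi(\theta).$$
Set $\eta=K_1\sqrt\lambda$ and $\kappa=1+K_2\lambda$. We choose $K_1$ first and $K_2$ later, and take $\theta$ large enough that $\kappa\le2$. Until the last step, implied constants do not depend on $K_2$.

For $s>-1$, define
$$H(s)=(1+\sigma^2)(1+s)^{-\kappa/\rho}-\sigma^2,\qquad b_0(s)=-H'(s)=\frac{\kappa\,(H(s)+\sigma^2)}{\rho\,(1+s)}.\tag{13}$$
The function $b_0$ is a smooth decreasing bijection onto $(0,\infty)$. The zero of $H$ is $s_0=(1+\mathsf{snr})^{\rho/\kappa}-1$.

Flatten the tail by setting $s_1=s_0-\eta$ and $b(s)=b_0(\min(s,s_1))$. Define $n$ by $\int_0^nb=1$. Since $\int_0^{s_0}b_0=1$, we have $s_0-O(\eta^2)\le n\le s_0$. Now let
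$$\beta=\frac n{\theta^2\epsilon},\qquad\phi(z)=\theta\sqrt{b\big(n\bar\Phi(z)/\epsilon\big)}\;\mathbf 1\{z>\theta\}.$$

Take $L=4$, $n_1=n_2=\beta$ and $n_3=n_4=\rho$. Let $\phi_2=\phi$, and let $\phi_4$ be the identity. There are no biases and no internal noise. Both weight matrices have full rank, with all singular values equal to $\sqrt\beta$.

Since $\beta\asymp S/\theta$, the size $\beta+\rho$ is at most $S$ for large $S$. For standard normal $P$, conditioned on $\mathcal A=\{P>\theta\}$, the variable $n\bar\Phi(P)/\epsilon$ is uniform on $[0,n]$. Hence $\tau_1=1$, $\tau_2=1/\beta$ and $\tau_3=\tau_4=1$, so the power constraint holds.

### The hidden layer

**Lemma 2.** *Let $v$ and $\gamma$ range over fixed compact subsets of $(0,1]$ and $(0,\infty)$. Put $\bar s=b_0^{-1}(v/\gamma)$ and $a=\min(\bar s,n)$. If $K_1$ is large enough, then*
$$\beta\,\frac{v-\mathcal E_2^-(v,\gamma)}{v^2}\ge a-O(\lambda),\qquad\beta\,\mathcal E_2^+(v,\gamma)\le H(a)+O(\lambda).$$

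*Proof.* In (4), declare the neuron active on the event
$$\mathcal D=\{R+\sqrt v\,Y>\theta(1+2\lambda)\}.$$
On $\mathcal A^c$, the statistic equals the standard normal variable $R+\sqrt vZ$. Therefore
$$\Pr(\mathcal D\setminus\mathcal A)\le\bar\Phi(\theta+2\lambda\theta)\le\epsilon\theta^{-2}.$$
The square of a standard normal variable integrates to $O(\epsilon)$ over any event of this probability.

Write $R=(1-v)P+Z'$, where $Z'\sim\mathcal N(0,v(1-v))$ is independent of $P$. Put $\zeta=Z'+\sqrt vZ$. Since $P>\theta$ on $\mathcal A$,
$$\mathcal D\supseteq\mathcal D_0:=\mathcal A\cap\{\sqrt{v\gamma}\,Q>v\theta+2\lambda\theta-\zeta\}.$$
Let $\mathcal T=\{|Z|,|Z'|\le4\sqrt{\log\theta}\}$. This event is independent of $P$, and $\Pr(\mathcal T^c)=O(\theta^{-8})$.

Estimating $Q$ by $Y\mathbf 1_{\mathcal D}/\sqrt\gamma$ gives
$$\mathcal E_2^+\le\mathbb E[Q^2;(\mathcal A\setminus\mathcal D_0)\cap\mathcal T]+O(\epsilon).\tag{14}$$
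Estimating $P$ by $R+v\theta\mathbf 1_{\mathcal D}$ gives $v-\mathcal E_2^-\ge v\theta\,\mathbb E[2(P-R)-v\theta;\mathcal D]$. On $\mathcal A$, the integrand is at least $v\theta-2Z'$, which is positive on $\mathcal T$. Therefore
$$\frac{v-\mathcal E_2^-}{v^2}\ge\theta^2\,\mathbb E\Big[1-\frac{2Z'}{v\theta};\ \mathcal D_0\cap\mathcal T\Big]-O(\epsilon).\tag{15}$$
Note that $\beta\epsilon=O(\lambda)$.

Fix $(Z,Z')$ in $\mathcal T$. By Taylor expansion,
$$\tilde s:=b_0^{-1}\Big(\frac v\gamma\Big(1+\frac{2\lambda}v-\frac\zeta{v\theta}\Big)^2\Big)=\bar s+c_1\frac\zeta\theta+O(\lambda),$$
where $c_1$ is deterministic and bounded. The constants here do not depend on $K_1$, so we can choose $K_1$ to ensure $|\tilde s-\bar s|\le\eta/4$. An active neuron with label $s=n\bar\Phi(P)/\epsilon$ lies in $\mathcal D_0$ exactly when $\min(s,s_1)<\tilde s$.

If $\bar s>s_1+\eta/4$, then $\mathcal D_0=\mathcal A$ on $\mathcal T$. Both claims follow from (14)–(15), because $\mathbb E[Z';\mathcal T]=0$, $a\le n$ and $H(a)\ge0$.

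Otherwise $a=\bar s$ and $\tilde s\le s_1+\eta/2\le n$. Checking the cases $\tilde s<0$, $0\le\tilde s\le s_1$ and $\tilde s>s_1$ gives
$$\beta\theta^2\Pr(\mathcal D_0\mid Z,Z')\ge\tilde s,\qquad\beta\,\mathbb E[Q^2\mathbf 1_{\mathcal A\setminus\mathcal D_0}\mid Z,Z']\le H(\tilde s).$$
Insert these bounds into (14)–(15) and expand around $\bar s$. The terms linear in $(Z,Z')$ average to zero by symmetry of $\mathcal T$. All remaining errors are $O(\lambda)$. ∎

### Progress of the state evolution

The Gaussian input gives $v_0=1$, and the channel gives $\gamma_3=\mathsf{snr}$ in every reverse pass. The linear-stage formulas of Appendix B give
$$\gamma_0=\beta\gamma_1,\qquad\frac1{v_1}=1+\Big(1-\frac1\beta\Big)\gamma_0,\qquad v_3=\beta v_2,\qquad\gamma_2\ge\frac{v_2-\mathcal E_3^-}{v_2^2}=\frac\rho{v_3+\sigma^2}.$$

After a forward pass, put
$$v=v_1,\qquad\gamma=\frac\rho{v_3+\sigma^2},\qquad t=\frac v\gamma,\qquad a=\min(b_0^{-1}(t),n).$$
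We have $0\le v_3\le1$. The bound $\delta\ge0$ of Theorem 1 gives $(1+\mathsf{snr})^{-\rho}\le v\le1$. So Lemma 2 applies with fixed compact sets. Also $t\le b_0(0)$, so $a\ge0$.

Use primes for values after the next reverse and forward passes. By monotonicity, the stage-2 updates are at least as good as those computed at $(v,\gamma)$. Lemma 2 therefore gives
$$\gamma_0'\ge\beta\,\frac{v-\mathcal E_2^-}{v^2}\ge a-O(\lambda),\qquad v_3'\le\frac{\beta\mathcal E_2^+}{1-\gamma\mathcal E_2^+}\le H(a)+O(\lambda).$$
By (13), for a large enough $K_2$,
$$t'\le(1+O(\lambda))\,\frac{H(a)+\sigma^2}{\rho(1+a)}=\frac{1+O(\lambda)}\kappa\,b_0(a)\le(1-\lambda)\,b_0(a).$$

While $a<n$, we have $b_0(a)=t$, so $t$ shrinks by the factor $1-\lambda$ in each iteration. Since $b_0(n)$ is bounded below, we reach $a=n$ within $O(1/\lambda)=O(\log S)$ iterations. The next reverse pass gives
$$D\le\frac1{1+n-O(\lambda)}=(1+\mathsf{snr})^{-\rho}+O(\lambda),$$
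and $\lambda=O(\log\log S/\log S)$.

Finally, $\phi$ is bounded and has one discontinuity. It is nondecreasing and nonconstant, so $\operatorname{cov}(P,Y\mid R)>0$ whenever $\gamma_2>0$. Hence all reverse precisions are positive, and Proposition 1 applies. ∎

## Appendix D: Proof of Proposition 1

We follow the conditioning argument of [1], [15], with linear growth in place of Lipschitz continuity.

In the singular bases, each stage acts coordinatewise, and consecutive stages are linked by $\mathbf p_\ell=\mathbf V_\ell\mathbf q_\ell$. The signal and the forward messages cross a link to the right. The errors of the reverse messages cross it to the left. We prove the following by induction over these multiplications.

1. In each stage, the joint empirical law of the coordinates converges in probability in the quadratic Wasserstein metric $W_2$.
2. In the limit, the vectors received from the left form a centered Gaussian family, and so do the errors received from the right. These two families and the local data of the stage are independent.
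3. Each forward message satisfies $\mathbb E[R(P-R)]=0$ and $\mathbb E(P-R)^2=v$. Each reverse error $E$ satisfies $\mathbb EE^2=1/\gamma$. Here $v$ and $\gamma$ are the corresponding SE values.

*Coordinatewise operations.* Almost everywhere continuous maps of linear growth preserve $W_2$ convergence. The moments of the beliefs are continuous in the messages and precisions, so it remains to check their growth. This is immediate in linear stages, and in the first pass, where $\gamma=0$.

In the other cases, a belief is a prior times a likelihood bounded by one, divided by a normalizer $\mathcal Z$. We have $\log(1/\mathcal Z)=O(1+|r|^2)$, where $r$ collects the incoming messages and any observed output. For a Gaussian likelihood this follows from Jensen's inequality. For a finite channel it follows by integrating over a bounded set on which the likelihood is bounded below.

Under the belief, $\exp(\mathbb Ef)\le\mathbb Ee^f\le\sqrt2/\mathcal Z$ for both $f=(p-r^+)^2/(4v)$ and $f=\gamma(q-r^-)^2/2$. So the means grow at most linearly and the variances at most quadratically, locally uniformly in the precisions. The empirical precisions therefore converge to their SE values, and the new messages converge in $W_2$.

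*Orthogonality.* Let $\hat Q$ be the posterior mean in a forward update, with error $\mathcal E$. The new message $R'$, with variance $v'$, satisfies
$$Q-R'=v'\big((Q-\hat Q)/\mathcal E+\gamma E\big).$$
The term $\gamma E$ is absent in the first pass. Since $Q-\hat Q$ is orthogonal to the observed $Q+E$, we have $\mathbb E[(Q-\hat Q)E]=-\mathcal E$. It follows that
$$\mathbb E[R'E]=0,\qquad\mathbb E[R'(Q-R')]=0,\qquad\mathbb E(Q-R')^2=v'.$$

Similarly, let $\hat P$ be the posterior mean in a reverse update, with error $\mathcal E$. The new error satisfies
$$\gamma'E'=(\hat P-P)/\mathcal E+(P-R)/v .$$
It is uncorrelated with $R$ and with $P-R$, and $\mathbb EE'^2=1/\gamma'$.

The message $R'$ depends on the incoming errors only through $E$. The error $E'$ depends on the incoming forward family only through $(P,R)$. By Gaussian regression, every vector sent across a link is thus uncorrelated with every vector received across it.

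*Multiplication.* Regress a new outgoing vector on those sent earlier in the same direction, using the limiting covariances. The residual is asymptotically orthogonal to everything that has crossed the link.

If the residual has norm $o(\sqrt N)$, replace the product by the same combination of earlier products, and do not condition on it. This changes all later vectors by $o(\sqrt N)$, by continuity and linear growth. It also keeps the limiting Gram matrix of the retained vectors nonsingular.

Otherwise, condition on the retained products. The matrix $\mathbf V_\ell$ remains Haar on the complementary subspaces, which have bounded codimension. It therefore maps the residual to a fresh Gaussian vector, up to an error $o(\sqrt N)$ in probability.

Either way, the received vector is asymptotically a combination of earlier vectors from the same family, plus independent Gaussian noise. Orthogonal matrices preserve inner products, so statements 1–3 continue to hold. At stage $0$ they give the limiting MSE $\operatorname{mmse}(\gamma_0)$. ∎
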